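# On the Nonexistence of Nash Equilibria in Quasiconvex Vector Games and the Critical Dimension of a Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized games with compact convex strategy sets in locally convex spaces and continuous constraint maps with nonempty closed convex values. The vector losses are continuous with respect to an ordering cone and quasiconvex in each player's own strategy. We construct a closed cone in a separable Banach space for which every such game with finite dimensional strategy sets has a Nash (Pareto) equilibrium, while a two-person game on the Hilbert cube has none. For each graph $G$ with an edge we construct, in polynomial time, a polyhedral cone for which existence first fails in dimension $\chi(G)-1$. For closed pointed cones with nonempty interior and at most countably many players, the possible values of the first dimension of failure are exactly $1,2,\dots,\aleph_0$.

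*Keywords:* Generalized games, Nash equilibria, quasiconvex vector functions, ordering cones, Hilbert cube, chromatic number.

## 1. Introduction

In a generalized game $\Omega=(X_i,\alpha_i,f_i)_{i\in I}$, player $i$ chooses $x_i\in X_i$ subject to $x_i\in\alpha_i(x)$. The resulting loss $f_i(x)$ lies in a space ordered by a convex cone $C$. A feasible profile is a Nash equilibrium if no feasible deviation lowers a player's loss by an element of $C\setminus\{0\}$. Replacing $C\setminus\{0\}$ by $\operatorname{int}C$ gives weak Nash equilibria.

Tinh [13, Theorem 3.3] proved that a weak Nash equilibrium exists when $I$ is at most countable and

i) each $X_i$ is nonempty, compact, convex and finite dimensional,

ii) each $\alpha_i$ is continuous with nonempty closed convex values,

iii) each $f_i$ is continuous and quasiconvex in $x_i$ with respect to $C$.

To obtain a Nash equilibrium, that theorem also requires the losses to be convex in $x_i$ and the cone to satisfy a condition $(*)$, recalled below. For infinite dimensional strategy sets, [13, Theorem 3.11] gives only weak equilibria.

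Convexity is used in [13] because it survives an enlargement of the cone, which quasiconvexity does not. The results on Pareto equilibria in [8, 11, 14] likewise rest on a convexity property of positively weighted sums of the criteria. Fishburn's example of nonexistence [2] uses the lexicographic cone, which is not closed and violates $(*)$.

The purpose of this paper is to show how far convexity can be relaxed to quasiconvexity. Call the least dimension of the strategy sets in which a Nash equilibrium can fail to exist, under the other assumptions above, the *critical dimension* of $C$. We prove the following, where all cones are closed and pointed and have nonempty interior.

a) There is a cone satisfying $(*)$ for which quasiconvexity suffices for all finite dimensional strategy sets and any number of players, but fails for two players on the Hilbert cube. Thus the two settings of [13] really differ for Nash equilibria.

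b) Every positive integer is the critical dimension of a polyhedral cone. For each fixed $d\ge2$, it is NP-hard to decide whether a polyhedral cone has critical dimension at most $d$.

c) With at most countably many players, no cone has an uncountable critical dimension.

The existence parts of a) and b) adapt the dimension counting used for voting games by Greenberg [5], Schofield [9] and Strnad [12]. Their examples of nonexistence do not transfer, for two reasons. Voters have independent preferences, whereas the criteria defining a cone obey linear relations. Also, a minority may be harmed, whereas no criterion may. The main work here is to overcome these two obstacles. We build one quasiconvex function for each criterion while ignoring the linear relations. We then split the resulting errors into quasiconvex functions with sum zero and store these in new coordinates.

Sec. 2 collects definitions and proves the splitting lemma. Sec. 3 contains the constructions and their consequences.

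## 2. Preliminaries

Throughout, $Y\ne\{0\}$ is a real Hausdorff topological vector space and $C\subset Y$ is a closed pointed convex cone with nonempty interior. We write $w\preceq w'$ for $w'-w\in C$. Condition $(*)$ of [13] asks for a convex cone $K\neq Y$ with $C\setminus\{0\}\subset\operatorname{int}K$. It holds whenever some continuous linear functional is positive on $C\setminus\{0\}$.

**Definition 2.1.** ([7, 13]) Let $g$ be a map with values in $Y$.

i) $g$ is *continuous with respect to $C$* if, for each point $x$ and each neighborhood $V$ of $g(x)$, we have $g(x')\in(V+C)\cap(V-C)$ for all $x'$ near $x$.

ii) $g$ is *quasiconvex* if all the sets $\{x\mid g(x)\preceq w\}$, $w\in Y$, are convex.

Fix $e\in\operatorname{int}C$. Since $C$ is closed and pointed, $\|w\|_e:=\inf\{\lambda>0\mid-\lambda e\preceq w\preceq\lambda e\}$ is a norm.

**Lemma 2.2.** *A map is continuous with respect to $C$ if and only if it is continuous for $\|\cdot\|_e$.*

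*Proof.* For necessity, take $V=g(x)+\{w\mid\varepsilon e\pm w\in\operatorname{int}C\}$. For sufficiency, note that every neighborhood of $g(x)$ contains $g(x)\pm\varepsilon e$ for small $\varepsilon>0$. ∎

**Definition 2.3.** A nonzero continuous linear functional $\ell$, nonnegative on $C$, is a *facet functional* if there is $p\in C$ with $\ell(p)=0$ and the following property: whenever $\ell(w)\ge0$, we have $w+Mp\in C$ for all large $M$.

The next lemma is an elementary case of the scalarization by extreme directions in [1, 7].

**Lemma 2.4.** *Let $\ell$ be a facet functional. If $g$ is continuous with respect to $C$, then $\ell\circ g$ is continuous. If $g$ is quasiconvex, then so is $\ell\circ g$.*

*Proof.* The first claim follows from $|\ell(w)|\le\ell(e)\|w\|_e$. Next, suppose $\ell g(x)\ge\ell g(x')$. For large $M$, the vector $g(x)+Mp$ is an upper bound of $g(x)$ and $g(x')$, hence of $g$ on $[x,x']$. Applying $\ell$ gives $\ell g\le\ell g(x)$ on this segment. ∎

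Let $Z$ be a convex subset of a topological vector space, and write $a_+=\max(a,0)$.

**Definition 2.5.** A *tent with at most $N$ pieces* is a function on $Z$ of the form $\min(\beta_1,\dots,\beta_N)_+$, where the $\beta_n$ are continuous and affine.

Tents are quasiconcave. For a nonempty convex set $W\subset Z$, let $\mathcal Q(W)$ be the set of continuous quasiconvex real functions on $Z$ that vanish on $W$.

**Lemma 2.6.** *If two tents $\psi,\psi'$ with at most $N$ pieces agree on $W$, then $\psi-\psi'$ is a sum of at most $4N^2$ members of $\mathcal Q(W)$.*

*Proof.* For real $a,b$ we have $a_+-\min(a,b)_+=\min(a,a-b)_+$. Let $A$ be a finite minimum of continuous affine functions, and put $A_0=A$ and $A_n=\min(A,\beta_1,\dots,\beta_n)$. Telescoping gives
$$A_+-(A_k)_+=\sum_{n=1}^k\min(A_{n-1},A_{n-1}-\beta_n)_+ .\tag{1}$$
Each term on the right is a tent. These terms are nonnegative, so they all vanish wherever the left side does.

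First let $B_+$ be a tent vanishing on $W$, with $B=\min(\beta_1,\dots,\beta_k)$. The convex set $(\beta_1,\dots,\beta_k)(W)$ misses the open positive orthant. By separation, some convex combination $A$ of the $\beta_n$ satisfies $A\le0$ on $W$. Since $A\ge B$, we have $A_k=B$. So (1) expresses $B_+$ as the convex function $A_+$ minus $k$ tents, all vanishing on $W$. Thus $B_+$ is a sum of $k+1$ members of $\mathcal Q(W)$.

Now (1) writes each of $\psi-\min(\psi,\psi')$ and $\psi'-\min(\psi,\psi')$ as a sum of at most $N$ tents that vanish on $W$ and have at most $4N-2$ pieces. Apply the preceding paragraph to the tents in the first sum. The negatives of the tents in the second sum already belong to $\mathcal Q(W)$. This gives at most $N(4N-1)+N=4N^2$ terms. ∎

**Proposition 2.7.** (Shafer and Sonnenschein [10]) *Let $I$ be finite and $X=\prod_{i\in I}X_i$, where each $X_i$ is a nonempty compact convex subset of a Euclidean space. Let $\alpha_i,P_i:X\to X_i$ be set-valued maps. Suppose that $\alpha_i$ is continuous with nonempty closed convex values, that $P_i$ has an open graph, and that $x_i\notin\operatorname{co}P_i(x)$ for all $x$. Then there is $x\in X$ with $x_i\in\alpha_i(x)$ and $\alpha_i(x)\cap P_i(x)=\emptyset$ for all $i$.*

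## 3. Nash Equilibria of Quasiconvex Games and the Critical Dimension

For $x\in X=\prod_{i\in I}X_i$, let $(x^i,y_i)$ be the profile obtained when player $i$ switches to $y_i$.

**Definition 3.1.** We call $\Omega=(X_i,\alpha_i,f_i)_{i\in I}$ a *quasiconvex game* if, for each $i$,

i) $X_i$ is a nonempty compact convex subset of a real locally convex Hausdorff space,

ii) $\alpha_i:X\to X_i$ is upper and lower semicontinuous with nonempty closed convex values,

iii) $f_i:X\to Y$ is continuous with respect to $C$ and quasiconvex in $x_i$.

The game is *unconstrained* if $\alpha_i\equiv X_i$ for all $i$. A profile $x$ is a *Nash equilibrium* if, for each $i$, we have $x_i\in\alpha_i(x)$ and no $y_i\in\alpha_i(x)$ satisfies $f_i(x)-f_i(x^i,y_i)\in C\setminus\{0\}$.

The dimension of $X_i$ is the least cardinal $\kappa$ such that $X_i$ is affinely homeomorphic to a subset of $\mathbb R^\kappa$. The *critical dimension* $\delta(C)$ is the least $\kappa$ for which some quasiconvex game, with at most countably many players and all $\dim X_i\le\kappa$, has no Nash equilibrium. It is undefined if there is no such game.

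**Theorem 3.2.** *There is a closed pointed convex cone $C$ in a separable Banach space, with nonempty interior and satisfying $(*)$, such that*

i) *every quasiconvex game with finite dimensional strategy sets, and any set of players, has a Nash equilibrium;*

ii) *some unconstrained two-person quasiconvex game with strategy sets $[0,2]^{\mathbb N}$ and norm continuous losses has no Nash equilibrium.*

**Theorem 3.3.** *Let $C_0=\{y\in\mathbb R^m\mid\varphi_r(y)\ge0,\ r\in R\}$, $m\ge2$, be a pointed cone with nonempty interior, given by a finite irredundant system of linear inequalities. Let $d+1$ be the least size of a subset of $C_0\setminus\{0\}$ that meets every facet of $C_0$. Then there is a pointed polyhedral cone $C$ in a space of dimension $m+1+8|R|(|R|+1)^3$, with nonempty interior and satisfying $(*)$, such that*

i) *every quasiconvex game with strategy sets of dimension less than $d$, and any set of players, has a Nash equilibrium;*

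ii) *some unconstrained two-person quasiconvex game with strategy sets $[0,2]^d$ and continuous losses has no Nash equilibrium.*

*For rational data, inequalities defining $C$ can be computed from the $\varphi_r$ in polynomial time.*

Both theorems rest on four lemmas. The first is the counting argument of [5, 9, 12], stated for cones.

**Lemma 3.4.** *Let $\Omega$ be a quasiconvex game with $n_i:=\dim X_i$ finite for all $i$. Suppose that for each $i$ there is a finite set $L_i$ of facet functionals such that any $n_i+1$ vectors of $C\setminus\{0\}$ are all positive under some $\ell\in L_i$. Then $\Omega$ has a Nash equilibrium.*

*Proof.* Let $P_i(x)$ consist of those $y_i\in X_i$ for which there is $c\in C\setminus\{0\}$ with
$$\ell f_i(x^i,y_i)<\ell f_i(x)\quad\text{for all }\ell\in L_i\text{ such that }\ell(c)>0 .$$
The graph of $P_i$ is open, since $L_i$ is finite and each $\ell f_i$ is continuous.

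If $x_i\in\operatorname{co}P_i(x)$, then $x_i$ is a convex combination of $n_i+1$ points of $P_i(x)$, by Carathéodory's theorem. Some $\ell\in L_i$ is positive on all the corresponding vectors $c$. Lemma 2.4 then gives $\ell f_i(x)<\ell f_i(x)$. Hence $x_i\notin\operatorname{co}P_i(x)$.

The sets $E_i=\{x\mid x_i\in\alpha_i(x),\ \alpha_i(x)\cap P_i(x)=\emptyset\}$ are closed, because $\alpha_i$ has a closed graph and is lower semicontinuous. Fixing the strategies of all but finitely many players and applying Proposition 2.7, we see that they have the finite intersection property. By compactness they have a common point $x$.

If $c=f_i(x)-f_i(x^i,y_i)\in C\setminus\{0\}$, then $y_i\in P_i(x)$, so $y_i\notin\alpha_i(x)$. Thus $x$ is a Nash equilibrium. ∎

Now let $d\in\{1,2,\dots,\aleph_0\}$. Put $D=\{1,\dots,d\}$ if $d$ is finite and $D=\{1,2,\dots\}$ otherwise. Let $J=\{0\}\cup D$, and give $Z=[-2,2]^D$ the product topology. Let $v_0=(-1,-1,\dots)$, and let $v_j$ be the $j$-th unit vector for $j\in D$. Define
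$$W_j=\operatorname{co}\bigl(\{0\}\cup\{v_l\mid l\ge j\}\bigr),\qquad j\in J .$$

**Lemma 3.5.** *There are tents $\psi_{kj}:Z\to[0,1]$, for $k,j\in J$ with $k\ne j$, such that*

i) *the restriction of $\psi_{kj}$ to $W_j$ does not depend on $k$;*

ii) *$\psi_{kj}(v_j)=1$, $\psi_{kj}(0)=0$, and $\psi_{kj}(v_l)=0$ for $l>j$;*

iii) *for each $k$, every finite nonnegative combination of the $\psi_{kj}$, $j\neq k$, is quasiconcave.*

*If $d$ is finite, each of these tents has at most $d+2$ pieces.*

*Proof.* Put $z_0=0$, and put $z_{d+1}=0$ if $d$ is finite. For $n,j\in J$ define linear forms by
$$\mu_{n,0}=-z_n,\qquad\mu_{n,j}=12\mu_{n,j-1}+z_j\quad(j\ge1).$$
Since $|z_j|\le2$ on $Z$,
$$\mu_{n,j}(z)>\tfrac14\ \Longrightarrow\ \mu_{n,l}(z)>1\text{ for all }l>j.\tag{2}$$
Let $S_{kj}=\{k\}\cup\{n\mid j<n<k\}$, and define
$$\nu_{kj}=\begin{cases}\mu_{j+1,j},&k>j,\\ z_j-12^jz_{j+1}+12^{j+1}\mu_{k,j-1},&k<j,\end{cases}$$
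$$\psi_{kj}=\min\Bigl\{1,\ \ 1+4\cdot12^j(\nu_{kj}-1),\ \ \min_{n\in S_{kj}}(4\mu_{n,j}-1)\Bigr\}_+ .$$
The bound on the number of pieces is clear.

i), ii) Write $z\in W_j$ as $\sum_{l\ge j}\lambda_lv_l$ with $\lambda_l\ge0$ and $\sum\lambda_l\le1$. Put $\lambda_{d+1}=0$ if $d$ is finite. Direct substitution gives
$$\mu_{n,j}=\lambda_j\ \ (n<j),\qquad\mu_{n,j}=\lambda_j-12^j\lambda_n\ \ (n>j),\qquad\nu_{kj}=\lambda_j-12^j\lambda_{j+1}.$$
So on $W_j$ the quantity $\theta=1+4\cdot12^j(\nu_{kj}-1)$ is at most $1$ and does not depend on $k$.

If $\theta>0$, then $\lambda_j>1-12^{-j}/4$, and hence $\lambda_n<12^{-j}/4$ for $n>j$. This gives $\mu_{n,j}>1/2$ for every $n\ne j$. Therefore $\psi_{kj}=\theta_+$ on $W_j$, which proves i) and ii).

iii) We first show that, for $j<l$ both different from $k$,
$$\psi_{kj}(z)>0\ \Longrightarrow\ \psi_{kl}(z)=1.\tag{3}$$
If $\psi_{kj}(z)>0$, then $\mu_{n,j}>1/4$ for all $n\in S_{kj}$. By (2), $\mu_{n,l}>1$ for these $n$, and in particular for $n\in S_{kl}\subset S_{kj}$. It remains to check that $\nu_{kl}\ge1$.

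- If $l<k$, then $l+1\in S_{kj}$, so $\nu_{kl}=\mu_{l+1,l}>1$.
- If $l>k$, then $\mu_{k,l-1}>1/4$, so $\nu_{kl}>-2-2\cdot12^l+3\cdot12^l>1$.

This proves (3).

By (3), for any $z,z'\in Z$ the vectors $(\psi_{kj}(z))_j$ and $(\psi_{kj}(z'))_j$ are comparable coordinatewise. Suppose the first is the smaller. Since tents are quasiconcave, $\psi_{kj}\ge\psi_{kj}(z)$ on $[z,z']$ for every $j$. The same inequality then holds for every nonnegative combination. ∎

We next define the cones. Let $(\varphi_r)_{r\in R}$ be an at most countable family of linear functionals spanning the dual of $\mathbb R^m$. Put $C_0=\{y\mid\varphi_r(y)\ge0,\ r\in R\}$ and $\rho_r=1+\|\varphi_r\|$. Assume that there are vectors $e_0$ and $p_r$, $r\in R$, with
$$\varphi_r(e_0)\ge\rho_r,\qquad\varphi_r(p_r)=0,\qquad\varphi_{r'}(p_r)\ge\rho_{r'}\quad(r'\ne r).\tag{4}$$

Let $\Gamma$ be an at most countable set, partitioned into nonempty sets $\Gamma_r^+,\Gamma_r^-$, $r\in R$. Fix numbers $b_r>0$ and $a_\gamma>0$ with $\sum_\gamma a_\gamma=1$. Let $\mathcal S$ be $\mathbb R^\Gamma$ if $\Gamma$ is finite, and the space of convergent sequences indexed by $\Gamma$ otherwise. It carries the supremum norm, and $\mathbf 1$ denotes its constant element $1$. Give $Y=\mathbb R^m\times\mathbb R\times\mathcal S$ the maximum norm.

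Let $T=\{0,\dots,2|R|\}$ if $R$ is finite and $T=\{0,1,\dots\}$ otherwise. For $r\in R$ and $q\in T$ put
$$\tau(s)=\sum_{\gamma\in\Gamma}a_\gamma s_\gamma,\qquad u_r(s)=b_r\sum_{\gamma\in\Gamma_r^+}a_\gamma s_\gamma,$$
$$\ell_{rq}(y,\eta,s)=\varphi_r(y)+u_r(s)+q\eta+q^2\tau(s).$$
The cone is
$$C=\{(y,\eta,s)\mid s\ge0,\ \ \ell_{rq}(y,\eta,s)\ge0\text{ for all }r\in R,\ q\in T\}.\tag{5}$$

**Lemma 3.6.** *The cone* (5) *is closed, convex and pointed, has nonempty interior, and satisfies $(*)$. Each $\ell_{rq}$ is a facet functional. Every $c=(y,\eta,s)\in C\setminus\{0\}$ is of one of two types:*

i) *for each $r$, we have $\ell_{rq}(c)=0$ for at most two values of $q$;*

ii) *$y\in C_0\setminus\{0\}$, and $\ell_{rq}(c)=\varphi_r(y)$ for all $r,q$.*

*Proof.* If $(\eta,\tau(s))\ne(0,0)$, then $\ell_{rq}(c)$ is a nonconstant polynomial in $q$ of degree at most two, which gives i). Otherwise $s=0$, because $s\ge0$ and all $a_\gamma>0$. This gives ii).

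Choose a finite set $R_0\subset R$ such that the $\varphi_r$, $r\in R_0$, span the dual of $\mathbb R^m$. Then $\sum_{r\in R_0}\sum_{q=0}^2\ell_{rq}$ is positive on vectors of both types. Hence $C$ is pointed and satisfies $(*)$. It is plainly closed and convex.

Put $\omega_{rq}=\rho_r+u_r(\mathbf 1)+q+q^2$, so that $\|\ell_{rq}\|\le\omega_{rq}$. The vector $e=(e_0,1,\mathbf 1)$ satisfies $\ell_{rq}(e)\ge\omega_{rq}$. Hence the ball of radius $1$ about $e$ lies in $C$.

Finally, fix $(r_0,q_0)$. By (4), we can choose $y=\lambda e_0+Mp_{r_0}$ with
$$\varphi_{r_0}(y)=q_0^2-u_{r_0}(\mathbf 1),\qquad\varphi_r(y)\ge q_0^2+\rho_r\quad(r\ne r_0).$$
For $p=(y,-2q_0,\mathbf 1)$ we obtain
$$\ell_{r_0q}(p)=(q-q_0)^2,\qquad\ell_{rq}(p)\ge\rho_r+u_r(\mathbf 1)+(q-q_0)^2\quad(r\ne r_0).$$
Thus $\ell_{r_0q_0}(p)=0$, and $\ell_{rq}(p)/\omega_{rq}$ is bounded below by a positive constant over all other pairs $(r,q)$. The last component of $p$ is $\mathbf 1$. It follows that $p$ has the property required in Definition 2.3. ∎

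**Lemma 3.7.** *Let $c_j\in C_0\setminus\{0\}$, $j\in J$, be such that each $\varphi_r$ vanishes on some $c_j$. Assume either that $R$ is finite and $d+1\le|R|$, or that $R=J=\{0,1,\dots\}$. Then $\Gamma$ and the numbers $a_\gamma,b_r$ can be chosen so that, for the cone* (5), *some unconstrained two-person quasiconvex game with strategy sets $[0,2]^D$ and norm continuous losses has no Nash equilibrium.*

*In the finite case one may take $|\Gamma_r^\pm|=4(|R|+1)^3$, $a_\gamma=1/|\Gamma|$ and $b_r=1$.*

*Proof.* Write $H=[0,2]^D$.

*Step 1. Choice of a deviation.* Define continuous functions $t_j:H\to[0,1]$ by $t_0=1$ and
$$t_j(x)=\min\bigl(\{1-x_j\}\cup\{x_l-1+1/j\mid1\le l<j\}\bigr)_+,\qquad j\in D .$$
We claim that for each $x\in H$ there is a largest $j$ with $t_j(x)>0$, and that $x+v_j\in H$ for this $j$.

If all $x_l\ge1$, then only $t_0(x)$ is positive, and $x+v_0\in H$. Otherwise let $l$ be the first index with $x_l<1$. Then $t_l(x)>0$, while $t_j(x)=0$ for all $j>l$ with $1/j\le1-x_l$. So the largest index $j$ exists and is at least $1$. Since $t_j(x)>0$ forces $x_j<1$, we get $x+v_j\in H$.

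*Step 2. Splitting the errors.* For each $j$, let $\psi_j$ be one of the tents $\psi_{kj}$, $k\ne j$. For each $r$, choose $k(r)$ with $\varphi_r(c_{k(r)})=0$. Put
$$h_{rj}=\varphi_r(c_j)\,(\psi_j-\psi_{k(r)j})\quad(j\ne k(r)),\qquad h_{r,k(r)}=0 .$$
By Lemmas 3.5 i) and 2.6, both $h_{rj}$ and $-h_{rj}$ are finite sums of members of $\mathcal Q(W_j)$. So there are pairwise disjoint finite nonempty sets $\Gamma_{rj}^\pm$ and functions $\sigma_\gamma\in\mathcal Q(W_j)$, $\gamma\in\Gamma_{rj}^\pm$, with
$$\sum_{\gamma\in\Gamma_{rj}^{\pm}}\sigma_\gamma=\pm h_{rj}.\tag{6}$$
Let $\Gamma_r^\pm=\bigcup_j\Gamma_{rj}^\pm$, and let $\Gamma$ be the union of all these sets.

In the finite case, each $\Gamma_r^\pm$ needs at most $4(d+1)(d+2)^2\le4(|R|+1)^3$ indices. We add zero functions to reach exactly this number. We take $a_\gamma=1/|\Gamma|$, $b_r=1$ and $\varepsilon_j=1$.

In the infinite case, choose any $a_\gamma>0$ with sum $1$. Let $m_{rj}$ be the maximum of $\|\sigma_\gamma\|_\infty/a_\gamma$ over $\gamma\in\Gamma_{rj}^+\cup\Gamma_{rj}^-$. Put
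$$b_n=2^n\Bigl(1+\|c_n\|+\max_{r,j\le n}m_{rj}\Bigr),\qquad\varepsilon_j=1/b_j .$$
Then
$$\varepsilon_j\|c_j\|\le2^{-j},\qquad\varepsilon_jm_{rj}/b_r\le2^{-r-j}.\tag{7}$$

*Step 3. The loss function.* For $x\in H$ and $z\in Z$ define $F(x,z)=(y(x,z),0,s(x,z))$ by
$$y(x,z)=-\sum_j\varepsilon_jt_j(x)\psi_j(z)\,c_j,\qquad s_\gamma(x,z)=\frac{\varepsilon_jt_j(x)\,\sigma_\gamma(z)}{a_\gamma b_r}\quad(\gamma\in\Gamma_{rj}^\pm).$$
In the infinite case, (7) shows that the series converges uniformly and that $s_\gamma\to0$ uniformly. So in both cases $F:H\times Z\to Y$ is norm continuous.

By (6),
$$\tau(s(x,z))=0,\qquad u_r(s(x,z))=\sum_j\varepsilon_jt_j(x)h_{rj}(z).$$
Consequently
$$\ell_{rq}F(x,z)=-\sum_{j\ne k(r)}\varepsilon_jt_j(x)\,\varphi_r(c_j)\,\psi_{k(r)j}(z).$$
For fixed $x$ this sum has finitely many nonzero terms, so it is quasiconvex in $z$ by Lemma 3.5 iii). Each $s_\gamma(x,\cdot)$ is also quasiconvex. By (5), every set $\{z\mid F(x,z)\preceq w\}$ is an intersection of sublevel sets of these functions. Hence $F(x,\cdot)$ is quasiconvex.

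Fix $x$, and let $j$ be the index from Step 1. The terms with index $l>j$ vanish, since $t_l(x)=0$. For $l\le j$, both $0$ and $v_j$ lie in $W_l$, so the corresponding $\sigma_\gamma$ vanish at both points. Together with Lemma 3.5 ii), this gives
$$F(x,0)-F(x,v_j)=\varepsilon_jt_j(x)\,(c_j,0,0)\in C\setminus\{0\}.\tag{8}$$

*Step 4. The game.* Player 1 chooses $x\in H$ and player 2 chooses $x'\in H$. With $e\in\operatorname{int}C$, their losses are
$$f_1(x,x')=F(x',x-x'),\qquad f_2(x,x')=\Bigl(\sum_{l\in D}2^{-l}(x_l-x_l')^2\Bigr)e .$$
This is a quasiconvex game. At a Nash equilibrium, the condition for player 2 forces $x'=x$. But then player 1 can move to $x+v_j\in H$, which lowers the loss by the nonzero vector (8). So there is no Nash equilibrium. ∎

*Proof of Theorem 3.2.* Identify $\mathbb R^3$ with the space of polynomials of degree at most two, normed by the largest absolute value of a coefficient. For $r\in R=\{0,1,\dots\}$ put $\varphi_r(y)=y(r)$. Then $\rho_r=2+r+r^2$. Condition (4) holds with $e_0(\xi)=2+\xi+\xi^2$ and $p_r(\xi)=M_r(\xi-r)^2$ for large $M_r$.

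Apply Lemma 3.7 with $c_j(\xi)=(\xi-j)^2$. This yields a cone $C$ satisfying ii), and Lemma 3.6 gives the stated properties of $C$.

For i), put $L_i=\{\ell_{rq}\mid r,q\le2n_i+2\}$, where $n_i=\dim X_i$. Consider $n_i+1$ vectors of $C\setminus\{0\}$. A nonzero polynomial in our space has at most two roots. So some $r\le2n_i+2$ has $\varphi_r(y)>0$ for all those vectors that are of type ii) in Lemma 3.6. For this $r$, each vector of type i) excludes at most two values of $q$. Hence some member of $L_i$ is positive on all $n_i+1$ vectors, and Lemma 3.4 applies. ∎

*Proof of Theorem 3.3.* Since $C_0$ is pointed, the $\varphi_r$ span the dual space and $d\ge1$. Since $m\ge2$, every facet contains a nonzero vector, so $d+1\le|R|$. Condition (4) holds for large multiples of an interior point of $C_0$ and of relative interior points of its facets.

Define $C$ by (5), with the sizes and weights stated at the end of Lemma 3.7. These depend only on $|R|$, so the inequalities can be written down in polynomial time without knowing $d$. Lemma 3.6 gives the stated properties of $C$. Lemma 3.7, applied to $d+1$ nonzero vectors meeting all facets of $C_0$, gives ii).

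For i), consider at most $d$ vectors of $C\setminus\{0\}$. By the minimality of $d+1$, some $r$ has $\varphi_r(y)>0$ for all those of type ii). For this $r$, the others exclude at most $2d<|T|$ values of $q$. So Lemma 3.4 applies, with each $L_i$ the set of all $\ell_{rq}$. ∎

*Remark 3.8.* In the order of Theorem 3.2, a nonempty finite set has an infimum only if it has a least element. In the order of Theorem 3.3, the same holds for sets of at most $d$ elements.

Indeed, let $A$ be such a set and let $w\notin A$ be a lower bound. By the proofs above, some facet functional $\ell$ is positive on $A-w$. With $p$ as in Definition 2.3, the vector $w+\varepsilon e-Mp$ is a lower bound of $A$ for small $\varepsilon>0$ and large $M$. It is not below $w$, because it has a larger value of $\ell$.

So for $d\ge2$ these spaces are antilattices in the sense of Kadison [6]. Even the complete absence of nontrivial finite infima does not ensure that Nash equilibria exist.

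A suitable choice of $C_0$ now realizes the chromatic number.

**Corollary 3.9.** *From a finite simple graph $G$ with at least one edge, one can compute in polynomial time rational inequalities defining a pointed polyhedral cone $C_G$, with nonempty interior and satisfying $(*)$, such that*
$$\delta(C_G)=\chi(G)-1 .$$
*In particular, every positive integer is the critical dimension of a polyhedral cone. For each fixed $d\ge2$, it is NP-hard to decide whether a rational polyhedral cone has critical dimension at most $d$.*

*Proof.* Add an isolated vertex to $G$. Let $V$ be the resulting vertex set and $n=|V|$. Define $C_0\subset\mathbb R\times\mathbb R^V$ by
$$y_v\ge0\quad(v\in V),\qquad y_u+y_v\ge y_0\quad(uv\text{ an edge}),\qquad\sum_{v\in V}y_v\le2ny_0 .$$
Every nonzero vector of $C_0$ has $y_0>0$, so $C_0$ is pointed. The vector with all coordinates $1$ is interior.

The system is irredundant. With $y_0=1$, each of the following points makes exactly one inequality tight:

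- $y_v=0$, and all other vertex coordinates equal to $2$;
- $y_u=y_v=\frac12$ for an edge $uv$, and all other vertex coordinates equal to $1$;
- all vertex coordinates equal to $2$.

For $y\in C_0\setminus\{0\}$, the set $\{v\mid y_v=0\}$ is independent. So at least $\chi(G)$ nonzero vectors are needed to meet all facets.

Conversely, take a proper coloring with $\chi(G)\ge2$ colors. For each color, take the vector that is $0$ on that color class and $1$ in all other coordinates. These vectors meet all facets of the first two kinds. In one of them the coordinate of the added vertex equals $1$. Increase it until the last inequality is tight.

Thus $d+1=\chi(G)$ in Theorem 3.3. Complete graphs give every value of $d$. The last assertion follows because $(d+1)$-colorability is NP-complete for $d\ge2$ [3]. ∎

It remains to show that the level reached in Theorem 3.2 is the last one. The proof uses the standard device of passing to a metrizable quotient.

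**Theorem 3.10.** *Let $C$ be a closed pointed convex cone with nonempty interior. If some quasiconvex game with at most countably many players has no Nash equilibrium, then there is such a game whose strategy sets lie in $\mathbb R^{\mathbb N}$.*

*Proof.* Every continuous map $g$ from $X$ to a metric space is determined by countably many functions $x\mapsto\lambda(x_i)$, with $\lambda$ continuous and linear. Indeed, each compact set $\{(x,x')\mid\operatorname{dist}(g(x),g(x'))\ge1/n\}$ is covered by finitely many open sets of the form $\{\lambda(x_i)\ne\lambda(x_i')\}$.

Apply this to all the $f_i$, using Lemma 2.2. Next, let $\lambda=(\lambda_1,\dots,\lambda_n)$ be any finite tuple of functionals already chosen for $X_i$. The map $x\mapsto\lambda(\alpha_i(x))$ is continuous for the Hausdorff metric, so we can adjoin countably many functionals that determine it.

Repeating this countably many times gives continuous affine maps $\pi_i:X_i\to\mathbb R^{\mathbb N}$ such that $f_i(x)$ and $\pi_i(\alpha_i(x))$ depend only on $\pi(x):=(\pi_i(x_i))_{i\in I}$. Here we use that a compact subset of $\mathbb R^{\mathbb N}$ is determined by its finite dimensional projections.

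Define a game on the sets $\pi_i(X_i)$ by
$$\tilde f_i(\pi(x))=f_i(x),\qquad\tilde\alpha_i(\pi(x))=\pi_i(\alpha_i(x)).$$
Since $\pi$ is a quotient map, $\tilde\alpha_i$ is continuous and $\tilde f_i$ is continuous for $\|\cdot\|_e$. The sublevel sets of $\tilde f_i$ in the player's own strategy are affine images of those of $f_i$. So the new game is quasiconvex.

Suppose it has a Nash equilibrium $\tilde x$. On the compact convex set $\pi^{-1}(\tilde x)$, the map
$$x\mapsto\prod_i\bigl(\alpha_i(x)\cap\pi_i^{-1}(\tilde x_i)\bigr)$$
has a closed graph and nonempty convex values. By Glicksberg's fixed point theorem [4], it has a fixed point $x$. At $x$, each player has the same loss and the same set of attainable losses as at $\tilde x$. So $x$ is a Nash equilibrium of the original game, a contradiction. ∎

Games with one-point strategy sets always have a Nash equilibrium. Theorem 3.2, Corollary 3.9 and Theorem 3.10 therefore give the complete list.

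**Corollary 3.11.** *The critical dimensions of closed pointed convex cones with nonempty interior, where defined, are exactly $1,2,\dots,\aleph_0$. Each of these values is attained by a cone satisfying $(*)$ in a separable Banach space.*
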